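# Regularity versus Compactness in Infinite-Dimensional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar and Wolkowicz proved that a convex-like program with infinitely many constraints has no duality gap if it is regular, that is, if its perturbation set is locally closed in the product topology. Their tests for regularity all rest on compactness. We determine, for several classes of programs, how many constraints are needed before regularity can hold without it. Call a program finitely bounded if the objective and finitely many constraints define a level set on which each remaining constraint function is bounded below.

Suppose that the domain of a regular convex-like program is a countable union of sets on which each constraint function is bounded below. Then the program is finitely bounded if it has countably many constraints, or fewer than $\mathfrak p$ continuous constraints on a separable metrizable domain. Both bounds are sharp. For convex programs with two-sided continuous linear constraints in a Banach space, the least number of constraints of a regular program that is not finitely bounded is $\operatorname{non}(\mathcal M)$ in infinite-dimensional Hilbert space, $\mathfrak b$ in every separable nonreflexive space, and $\aleph_1$ in $\ell_\infty$. Here $\mathfrak p$, $\mathfrak b$, and $\operatorname{non}(\mathcal M)$ are the usual cardinal characteristics of the continuum.

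**Key Words.** Zero duality gaps, convex-like programs, regularity, level sets, compact soles, cardinal characteristics.

## 1. Introduction

This paper concerns the program

$$\text{(P)}\qquad \mu:=\inf f_0(x),\quad\text{subject to } x\in C,\quad f_i(x)\le 0,\quad i\in I.$$

The set $C$ lies in a real Hausdorff locally convex space $X$, all functions are real-valued on $C$, and the index set $I$ is arbitrary. We always assume that $\mu$ is finite. Products of real lines carry the product topology.

For $z\in\mathbf R^I$, let $(\mathrm P_z)$ be the program with constraints $f_i(x)\le z_i$. Its value is $V(z)$, which is $+\infty$ when it is inconsistent. Its dual value is

$$\nu(z):=\sup_{\lambda\in\Lambda}\ \inf_{x\in C}\Big\{f_0(x)+\sum_{i\in I}\lambda_i\,(f_i(x)-z_i)\Big\},$$

where $\Lambda$ consists of the nonnegative vectors with finite support.

Jeyakumar and Wolkowicz (Ref. 1) studied the duality gap through the set

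$$\Pi:=\{(u,r)\in\mathbf R^I\times\mathbf R:\ \exists x\in C,\ f_0(x)\le r,\ f_i(x)\le u_i,\ i\in I\}.$$

They call (P) *convex-like* if any $x_1,x_2\in C$ admit an $x_3\in C$ with

$$f_i(x_3)\le \tfrac12 f_i(x_1)+\tfrac12 f_i(x_2),\qquad i\in I\cup\{0\}.\tag{1}$$

They call it *strongly regular* if $\Pi$ is closed, and *regular* if $\Pi\cap(\bar U\times(-\infty,\gamma])$ is closed for some neighborhood $U$ of $0$ and some $\gamma>\mu$. Their main theorem gives $V(0)=\nu(0)$ for every regular convex-like program.

Wherever regularity is verified from the data in Ref. 1, it is deduced from compactness. By a *level set* we mean a set

$$L(J,\epsilon,\gamma):=\{x\in C: f_0(x)\le\gamma,\ f_j(x)\le\epsilon,\ j\in J\},$$

with $J\subset I$ finite, $\epsilon>0$, and $\gamma>\mu$. The basic test (Proposition 2.2, Ref. 1) asks for lower semicontinuous data and a compact level set. The other tests use coercivity in a reflexive space, recession cones in $\mathbf R^n$, or a cone with a compact sole in the sense of Ref. 2. The definition of regularity does not mention compactness, so one may hope that the theorem reaches much further. Our purpose is to find out when it does.

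We call (P) *finitely bounded* if there is a level set $L(J,\epsilon,\gamma)$ on which every $f_i$, $i\in I\setminus J$, is bounded below. This holds whenever some topology on $C$ makes the constraint functions lower semicontinuous and a level set compact. A regular program that is not finitely bounded therefore escapes the basic test in every topology. We compute the least number of constraints of such a program.

Two classes are considered. We call (P) *$\sigma$-bounded* if $C$ is the union of nonempty sets $C_1,C_2,\dots$ such that every $f_i$, $i\in I$, is bounded below on every $C_m$. An *interval program* has a convex set $C$ in a Banach space, a convex objective, and constraints $\alpha_t\le a_t(x)\le\beta_t$ with $a_t\in X^*$. The answers are as follows.

| Class of programs | Least number of constraints |
|---|---|
| $\sigma$-bounded convex-like programs | $\aleph_1$ |
| The same, with $C$ separable metrizable and continuous constraints | $\mathfrak p$ |
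| Interval programs in $\ell_\infty$, $L_\infty[0,1]$, or $C[0,1]^*$ | $\aleph_1$ |
| Interval programs in any separable nonreflexive Banach space | $\mathfrak b$ |
| Interval programs in an infinite-dimensional Hilbert or $L_p$ space, $1<p<\infty$ | $\operatorname{non}(\mathcal M)$ |

The cardinal $\mathfrak p$ is the least size of a family of subsets of $\mathbf N$ whose finite intersections are infinite, but such that no infinite set is contained, up to a finite set, in each member. The cardinal $\mathfrak b$ is the least size of a family in $\mathbf N^{\mathbf N}$ that no single function eventually dominates. Finally, $\operatorname{non}(\mathcal M)$ is the least size of a nonmeager set of reals. One has

$$\aleph_1\le\mathfrak p\le\mathfrak b\le\operatorname{non}(\mathcal M)\le 2^{\aleph_0},$$

and each inequality is consistently strict (Ref. 3).

The lower bounds also restrict any replacement for regularity. Below the thresholds in the table, a program that is not finitely bounded has perturbations $z$ in every neighborhood of $0$ with $V(z)=+\infty$ and $\nu(z)\le\mu+1$. In that range, every condition that guarantees $V=\nu$ near $0$ implies finite boundedness. We make no claim about conditions that concern only the point $z=0$.

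Later work on duality gaps includes closedness and local compactness criteria (Ref. 4), characterizations for convex and semi-infinite linear programs (Refs. 5 and 6), and modified duals and relaxations (Refs. 7–9). We know of no earlier result giving the thresholds above.

Several of our tools have precedents in functional analysis. The obstruction to solving infinite linear systems in a Banach space for all right-hand sides is classical; see Eidelheit (Ref. 10). Our examples are weakly complete cones in the sense of Choquet (Ref. 11), and Lemma 4.2 adapts the standard completeness argument for cones of positive measures. Saxon and Sánchez Ruiz (Ref. 12) identified $\mathfrak b$ as the least infinite dimension of a metrizable barrelled space. Brian and Stuart (Ref. 13) constructed barrelled subspaces of dimension $\operatorname{non}(\mathcal M)$; Example 4.1 similarly tests uniform boundedness on a small nonmeager set.

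Section 2 proves the lower bounds for convex-like programs, and Section 3 those for interval programs. Section 4 constructs programs that attain them. Section 5 derives converses to the compactness tests of Ref. 1 and identifies the regular linear programs over a whole normed space.

## 2. Convex-Like Programs

Only the following consequence of regularity will be needed. We call (P) *weakly regular* if there are a finite $J_0\subset I$, $\epsilon>0$, and $\gamma>\mu$ such that

$$(z,\gamma)\in\bar\Pi\ \text{ and }\ |z_j|\le\epsilon,\ j\in J_0\quad\Longrightarrow\quad(\mathrm P_z)\text{ is consistent}.\tag{2}$$

**Proposition 2.1.** A regular program is weakly regular. If (P) is not weakly regular, then, for each $\gamma>\mu$, every neighborhood of $0$ contains a point $z$ with $V(z)=+\infty$ and $\nu(z)\le\gamma$.

**Proof.** Suppose that $\Omega=\Pi\cap(\bar U\times(-\infty,\gamma_0])$ is closed, where $\gamma_0>\mu$. Take $\gamma\in(\mu,\gamma_0)$, and choose $J_0,\epsilon$ so that $\{z:|z_j|\le\epsilon,\ j\in J_0\}\subset\operatorname{int}U$. A point $(z,\gamma)$ as in (2) lies in the open set $\operatorname{int}U\times(-\infty,\gamma_0)$. Hence it belongs to $\bar\Omega=\Omega\subset\Pi$.

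For the second assertion, let $\lambda\in\Lambda$. The inequality

$$\inf_{x\in C}\Big\{f_0(x)+\sum_i\lambda_if_i(x)\Big\}\le r+\sum_i\lambda_iu_i$$

holds for $(u,r)\in\Pi$, and so for $(u,r)\in\bar\Pi$. Thus $(z,\gamma)\in\bar\Pi$ implies $\nu(z)\le\gamma$. Now negate (2). □

The assumption of $\sigma$-boundedness is mild. It holds for lower semicontinuous constraints on a $\sigma$-compact set. It also holds for lower semicontinuous convex constraints on a closed convex subset of a normed space, since these have continuous affine minorants.

Bell (Ref. 14) proved Martin's axiom for $\sigma$-centered orders and fewer than $\mathfrak p$ dense sets. We use its standard topological form: *a nonempty separable compact Hausdorff space is not the union of fewer than $\mathfrak p$ nowhere dense sets.*

**Theorem 2.1.** Let (P) be convex-like, $\sigma$-bounded, and weakly regular. Assume that either

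(a) $I$ is countable; or

(b) $C$ is separable and metrizable, the functions $f_i$, $i\in I$, are continuous, and $|I|<\mathfrak p$.

Then (P) is finitely bounded.

**Proof.** Take $J_0,\epsilon,\gamma$ from (2). Put $L_0=L(J_0,\epsilon,\gamma)$, $I'=I\setminus J_0$, and

$$D=\{z\in\mathbf R^{I'}:\exists x\in L_0,\ f_i(x)\le z_i,\ i\in I'\},\qquad Q=\bar D.$$

If $x_1,x_2\in L_0$, then the point $x_3$ in (1) lies in $L_0$. So $D$ is nonempty and midpoint convex, and $Q$ is convex.

Extend $z\in Q$ by setting $z_j=\epsilon$ for $j\in J_0$. Then $(z,\gamma)\in\bar\Pi$, so $(\mathrm P_z)$ has a feasible point, which lies in some $C_m$. Therefore $Q$ is the union of the closed sets

$$E_m=\{z\in Q: z_i\ge\inf_{C_m}f_i,\ i\in I'\}.$$

We claim that some $E_m$ has nonempty interior relative to $Q$. In case (a), this is Baire's theorem.

In case (b), $D$ is a continuous image of $L_0\times\mathbf R_+^{I'}$, which is separable because $|I'|\le2^{\aleph_0}$. So the closure $\hat Q$ of $Q$ in $[-\infty,\infty]^{I'}$ is a separable compact Hausdorff space. The set $\hat Q\setminus Q$ is the union of the closed nowhere dense sets $\{z\in\hat Q:|z_i|=\infty\}$, $i\in I'$. If every $E_m$ were nowhere dense in $Q$, then fewer than $\mathfrak p$ nowhere dense sets would cover $\hat Q$. This contradicts Bell's theorem and proves the claim.

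Thus there are $m$, a point $p\in Q$, a finite $J_1\subset I'$, and $\delta>0$ such that

$$z\in Q,\quad |z_j-p_j|<\delta,\ j\in J_1\quad\Longrightarrow\quad z\in E_m.$$

Fix $\theta\in(0,1)$ with $\theta|\epsilon-p_j|<\delta$ for $j\in J_1$. Given $x\in L(J_0\cup J_1,\epsilon,\gamma)$, define $q\in D$ by $q_j=\epsilon$ on $J_1$ and $q_i=f_i(x)$ elsewhere. Then $(1-\theta)p+\theta q\in E_m$, so

$$\theta f_i(x)\ge\inf_{C_m}f_i-(1-\theta)p_i,\qquad i\in I\setminus(J_0\cup J_1).$$

The right-hand side does not depend on $x$. □

## 3. Interval Programs

Let $X$ be a Banach space, and let $C\subset X$ and $f_0:C\to\mathbf R$ be convex. Consider

$$\text{(IP)}\qquad\inf f_0(x),\quad\text{subject to }x\in C,\quad\alpha_t\le a_t(x)\le\beta_t,\quad t\in T,$$

where $a_t\in X^*$ and $\alpha_t,\beta_t\in\mathbf R$. This is (P) with the constraint functions $a_t-\beta_t$ and $\alpha_t-a_t$. Interpolation problems and linear programs in standard form correspond to $\alpha_t=\beta_t$.

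The finite index sets in the definitions of finite boundedness and weak regularity may be enlarged. We therefore take them to consist of pairs of constraints and regard them as subsets of $T$. In particular, (IP) is finitely bounded exactly when there is a level set on which every $a_t$ is bounded.

We need a theorem of Bartoszyński (Ref. 15; see also Ref. 3): *given fewer than $\operatorname{non}(\mathcal M)$ functions from a countably infinite set to $\mathbf N$, there is a function that agrees with each of them at only finitely many points.* The following reformulation is known, and we recall its proof.

**Lemma 3.1.** Let $|T|<\operatorname{non}(\mathcal M)$ and $w:\mathbf N\to\mathbf N$. For $t\in T$ and $k\in\mathbf N$, let $E_t(k)\subset\mathbf N$ have at most $w(k)$ elements. Then there is $g:\mathbf N\to\mathbf N$ such that, for each $t$, $g(k)\notin E_t(k)$ for all large $k$.

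**Proof.** Fix bijections $\pi_k=(\pi_{k,l})_{l\le w(k)}:\mathbf N\to\mathbf N^{w(k)}$. Write $E_t(k)\subset\{m_{t,k,l}:l\le w(k)\}$, and put $\varphi_t(k,l)=\pi_{k,l}(m_{t,k,l})$. Choose $\psi$ agreeing with each $\varphi_t$ only finitely often, and define $g(k)$ by $\pi_{k,l}(g(k))=\psi(k,l)$ for $l\le w(k)$. If $g(k)=m_{t,k,l}$, then $\psi(k,l)=\varphi_t(k,l)$. For fixed $t$, this happens for only finitely many $k$. □

Suppose now that (IP) is weakly regular, with $J_0,\epsilon,\gamma$ as in (2). Fix a feasible $\bar x$ with $f_0(\bar x)<\gamma$, and put

$$T'=T\setminus J_0,\qquad X'=\bigcap_{t\in T'}\ker a_t,\qquad Z=X/X'.$$

The functionals $a_t$, $t\in T'$, define a continuous injective linear map $A:Z\to\mathbf R^{T'}$. Let $G$ be the image in $Z$ of $L(J_0,\epsilon,\gamma)-\bar x$. This set is convex and contains $0$.

**Lemma 3.2.** (i) $\overline{A(G)}\subset A(Z)$.

(ii) If $y_k\in G$ and $\sup_k|a_t(y_k)|<\infty$ for each $t\in T'$, then $\sup_k\|y_k\|<\infty$.

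**Proof.** (i) For $v\in\mathbf R^{T'}$, let $z(v)$ be the perturbation that relaxes the constraints in $J_0$ by $\epsilon$ and, for $t\in T'$, replaces both $\alpha_t$ and $\beta_t$ by $a_t(\bar x)+v_t$. If $v\in A(G)$, then $(z(v),\gamma)\in\Pi$. Since $z(\cdot)$ is continuous, $(z(v),\gamma)\in\bar\Pi$ for $v\in\overline{A(G)}$. By (2), some $x\in C$ then satisfies $a_t(x-\bar x)=v_t$ for all $t\in T'$.

(ii) The formula $Ws=\sum_ks_kAy_k$ defines a continuous linear map $W:\ell_1\to\mathbf R^{T'}$. If $s\ge0$ and $\|s\|_1\le1$, then $Ws\in\overline{A(G)}$. By (i) and linearity, $W(\ell_1)\subset A(Z)$. The map $A^{-1}W:\ell_1\to Z$ has a closed graph, so it is bounded. It sends the $k$th unit vector to $y_k$. □

A Banach space is superreflexive if it has an equivalent uniformly convex norm. This property passes to quotients. We use three standard facts (Ref. 16).

- A point in the weak closure of a bounded subset of a reflexive space is the weak limit of a sequence from that subset.
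- A weakly null sequence of constant nonzero norm has a basic subsequence.
- A basic sequence $(y_m)$ of constant norm in a superreflexive space satisfies, for some $M$ and some $p>1$, the Gurarii–James estimate (Ref. 17)

$$\Big\|\sum_m s_my_m\Big\|\le M\Big(\sum_m|s_m|^p\Big)^{1/p}.\tag{3}$$

**Theorem 3.1.** Let (IP) be weakly regular. Assume one of the following:

(a) $\{a_t:t\in T\}$ lies in a norm $\sigma$-compact subset of $X^*$, as it does when $T$ is countable;

(b) $X$ is separable or reflexive, and $|T|<\mathfrak b$;

(c) $X$ is superreflexive, and $|T|<\operatorname{non}(\mathcal M)$.

Then some level set lies within a bounded distance of $X_0:=\bigcap_{t\in T}\ker a_t$. In particular, (IP) is finitely bounded.

**Proof.** We first show that, for some finite $J\subset T'$, the set

$$G_J=\{y\in G:|a_t(y)|\le1,\ t\in J\}$$

is bounded. Suppose not, and put $S_k=\{y\in G:\|y\|=k\}$. Given $J$ and $\delta\in(0,1)$, choose $y\in G_J$ with $\|y\|\ge k/\delta$. The point $ky/\|y\|$ lies in $S_k$, and $|a_t|\le\delta$ there for $t\in J$. Hence

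$$0\in\overline{A(S_k)},\qquad k\in\mathbf N.\tag{4}$$

In each case we select $y_k\in S_k$ so that every $a_t$, $t\in T'$, is bounded on $(y_k)$. This contradicts Lemma 3.2(ii).

*Case (a).* Cover the functionals by increasing norm compact sets $K_k$. Choose a finite $J_k\subset T'$ such that each $a_t\in K_k$, $t\in T'$, is within $1/k$ of some $a_j$, $j\in J_k$. By (4), there is $y_k\in S_k$ with $|a_j(y_k)|\le1$ for $j\in J_k$. Then $|a_t(y_k)|\le2$ whenever $a_t\in K_k$.

*Case (b).* We claim that each $S_k$ contains a sequence $(y_{k,m})_m$ with $Ay_{k,m}\to0$.

If $X$ is reflexive, the weak closure of $S_k$ is weakly compact. Its image under $A$ is closed, so it contains $0$ by (4). Since $A$ is injective, $0$ is in the weak closure of $S_k$. Thus $S_k$ contains a weakly null sequence.

If $X$ is separable, consider the compact set $K=\overline{A(S_k)}$. By Lemma 3.2(i), $K\setminus\{0\}$ is a continuous image of a subset of the separable space $Z$, so it is Lindelöf. It is therefore covered by the open sets $\{v:v_t\ne0\}$ with $t$ in some countable $T_0\subset T'$. By (4), there are $y_{k,m}\in S_k$ with $a_t(y_{k,m})\to0$ for $t\in T_0$. The only cluster point of $(Ay_{k,m})_m$ in $K$ is $0$. Since $K$ is compact, the claim follows.

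Now choose $g_t(k)$ so that $|a_t(y_{k,m})|\le1$ for $m\ge g_t(k)$. As $|T|<\mathfrak b$, one function $g$ eventually dominates every $g_t$. Take $y_k=y_{k,g(k)}$.

*Case (c).* As in case (b), $S_k$ contains a weakly null sequence $(y_{k,m})_m$. Passing to a subsequence, we may assume that (3) holds with constants $M_k$ and $p_k>1$. Put

$$E_t(k)=\{m:|a_t(y_{k,m})|>\|a_t\|\}.$$

For a finite $E\subset E_t(k)$, apply $a_t$ to $\sum_{m\in E}\pm y_{k,m}$ with suitable signs. This gives $|E|\le M_k|E|^{1/p_k}$. So the size of $E_t(k)$ is bounded by a number depending only on $k$. Take $g$ from Lemma 3.1, and let $y_k=y_{k,g(k)}$. For each $t$, we have $|a_t(y_k)|\le\|a_t\|$ for all large $k$.

Thus some $G_J$ is bounded. Let $L=L(J_0\cup J,\epsilon,\gamma)$. The functionals $a_t$, $t\in J_0\cup J$, are bounded on $L$. A small positive multiple of the image of $L-\bar x$ therefore lies in $G_J$, and $L$ is bounded modulo $X'$.

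Write each $x\in L$ as $x'+x''$, with $x'\in X'$ and $x''$ in a fixed bounded set. The vectors $(a_t(x'))_{t\in J_0}$ are then bounded. The map $X'\to\mathbf R^{J_0}$ producing them has finite rank and kernel $X_0$. Hence the points $x'$, and so the points $x$, stay within a bounded distance of $X_0$. □

## 4. Regular Programs without Compactness

All our examples have the same form. Let $C\subset X$ be a convex cone, and let $H$ be a set of continuous linear functionals that are nonnegative on $C$. For $H_0\subset H$ and $c\in\operatorname{span}H$, consider

$$\inf c(x),\quad\text{subject to }x\in C,\quad h(x)\le\beta_h,\ h\in H,\quad h(x)\ge\alpha_h,\ h\in H_0.\tag{5}$$

The bounds may be any real numbers for which (5) is consistent. The value is then finite, since $0\le h\le\beta_h$ on the feasible set. When $X$ is a Banach space and $H_0=H$, this is an interval program.

**Lemma 4.1.** (i) If $\{(h(x))_{h\in H}:x\in C\}$ is closed in $\mathbf R^H$, then (5) is strongly regular.

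(ii) Suppose that $H_0=H$ and that, for every finite $J\subset H$, some member of $H$ is unbounded on $C_J=\{x\in C:h(x)\le1,\ h\in J\}$. Then (5) is not finitely bounded.

**Proof.** (i) Let a net in $\Pi$ converge to $(u,r)$, and let $x^\sigma\in C$ be corresponding points. Each net $h(x^\sigma)$ is nonnegative and eventually bounded above. By compactness of $[0,\infty]^H$, all these nets converge along a subnet, and their limits are finite. By hypothesis, the limits are the values $h(x)$ at a single $x\in C$. This point shows that $(u,r)\in\Pi$.

(ii) Given $L(J,\epsilon,\gamma)$, enlarge $J$ so that $c\in\operatorname{span}J$. Take a feasible $\bar x$ with $c(\bar x)<\gamma$. For small $\delta>0$, the level set contains $\bar x+\delta C_J$. So some member of $H$ is unbounded on it. □

Let $e_n$ be the $n$th unit sequence, and write $\langle h,x\rangle=\sum_nh_nx_n$. Call a set $H$ of nonnegative sequences *admissible* if it contains every $e_n$ and each $h\in H$ admits an $h'\in H$ such that

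$$\text{for every }\delta>0,\qquad h_n\le\delta h'_n\ \text{ for all large }n.\tag{6}$$

Define

$$K(H)=\{x\in\mathbf R_+^{\mathbf N}:\langle h,x\rangle<\infty,\ h\in H\}.$$

**Lemma 4.2.** Let $H$ be admissible. Then $\{(\langle h,x\rangle)_{h\in H}:x\in K(H)\}$ is closed in $\mathbf R^H$. For each finite $J\subset H$, some member of $H$ is unbounded on $\{x\in K(H):\langle h,x\rangle\le1,\ h\in J\}$.

**Proof.** Suppose that $x^\sigma\in K(H)$ and $\langle h,x^\sigma\rangle\to v_h$ for all $h\in H$. Then $x^\sigma$ converges coordinatewise to some $x\ge0$. Passing to the limit in finite partial sums gives $\langle h,x\rangle\le v_h$, so $x\in K(H)$. Given $\delta>0$, condition (6) yields an $m$ with

$$\langle h,x^\sigma\rangle\le\sum_{n\le m}h_nx^\sigma_n+\delta\langle h',x^\sigma\rangle.$$

Hence $v_h\le\langle h,x\rangle+\delta v_{h'}$. Letting $\delta\to0$ gives $v_h=\langle h,x\rangle$.

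For the second assertion, let $g=\sum_{h\in J}h$ and $g'=\sum_{h\in J}h'$. If some $g_n=0$, the set contains the ray through $e_n$, on which $\langle e_n,\cdot\rangle$ is unbounded. Otherwise it contains all $e_n/g_n$, and $\langle g',e_n/g_n\rangle\to\infty$. So some $h'$ is unbounded on it. □

It remains to realize such cones in a given space with few functionals. In Examples 4.1–4.3, we take $H_0=H$ and extend functionals from subspaces by the Hahn–Banach theorem.

**Example 4.1.** Let $X$ be reflexive and contain an unconditional basic sequence $(v_n)$, with closed span $X_1$. Identify $X_1$ and $X_1^*$ with sequence spaces, and let $C$ be the positive cone of $X_1$. By reflexivity, the basis is boundedly complete, and its coordinate functionals form an unconditional basis of $X_1^*$.

Every $h\ge0$ in $X_1^*$ has a companion $h'\ge0$ in $X_1^*$ satisfying (6): add up a sequence of tails of $h$ whose norms are summable. The perfect Polish space $X_1^*$ contains a nonmeager set $E$ of size $\operatorname{non}(\mathcal M)$. Start with the unit sequences and the sequences $(|g_n|)_n$, $g\in E$, and close under a choice of $h\mapsto h'$. This gives an admissible $H\subset X_1^*$ with $|H|\le\operatorname{non}(\mathcal M)$.

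Clearly $C\subset K(H)$. If $x\in K(H)$, then every $g\in E$ is bounded on the partial sums $\sum_{n\le m}x_nv_n$. As $E$ is nonmeager, the Banach–Steinhaus theorem shows that these sums are bounded in norm. They converge by bounded completeness, so $K(H)=C$.

By Lemmas 4.1 and 4.2, program (5) is strongly regular and not finitely bounded.

**Example 4.2.** Let $X$ be any nonreflexive Banach space. By a theorem of James (Ref. 18), there are bounded sequences $v_n\in X$ and $\tau_m\in X^*$ with $\tau_m(v_n)=1$ for $m\le n$ and $\tau_m(v_n)=0$ for $m>n$. Put

$$C=\Big\{\sum_nx_nv_n:x\in\ell_1,\ x\ge0\Big\}.$$

The functional $\tau_n-\tau_{n+1}$ recovers $x_n$.

The cone $C$ is closed. Indeed, if $\sum_nx^k_nv_n\to y$, then the tail sums $\sum_{n\ge m}x^k_n$ converge to $\tau_m(y)$ uniformly in $m$. So $\tau_m(y)\to0$, and $x^k$ converges coordinatewise to some $x\ge0$ with $\sum_nx_n=\lim_k\sum_nx_n^k$. It follows that $x^k\to x$ in $\ell_1$, and $y\in C$.

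Every nonincreasing null sequence $h$ is represented on $C$ by the continuous functional

$$\sum_m(h_m-h_{m+1})(\tau_1-\tau_{m+1}),$$

whose value at $v_n$ is $h_n$.

Take a family of $\mathfrak b$ strictly increasing functions $g:\mathbf N\to\mathbf N$ that no single function eventually dominates. With $g(0)=0$, define

$$h^g_n=1/k,\qquad g(k-1)<n\le g(k).$$

Let $H$ consist of the unit sequences, the sequences $h^g$, and their iterated square roots. Then $H$ is admissible, $|H|\le\mathfrak b$, and $K(H)$ contains the positive cone of $\ell_1$.

Conversely, let $x\ge0$ have an infinite sum. Choose $\varphi(k)$ with $\sum_{n\le\varphi(k)}x_n\ge k^2$. Some $g$ in the family has $g(k)\ge\varphi(k)$ for infinitely many $k$, and $\langle h^g,x\rangle\ge k$ for each such $k$. So $x\notin K(H)$.

Thus $K(H)$ corresponds exactly to $C$. Again, (5) is strongly regular and not finitely bounded.

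**Example 4.3.** Let the Banach space $X$ contain an isomorphic copy of $\ell_1(\omega_1)$, and let $C$ be the positive cone of this copy. Let $H$ consist of the $\aleph_1$ functionals

$$h_\xi(x)=\sum_{\eta\le\xi}x_\eta,\qquad\xi<\omega_1.$$

The image of $C$ is the closed set of all nonnegative nondecreasing functions $u:\omega_1\to\mathbf R$. To see this, given $u$, put $x_\xi=u_\xi-\sup_{\eta<\xi}u_\eta$, with $\sup\varnothing=0$. Transfinite induction gives $\sum_{\eta\le\xi}x_\eta=u_\xi$. The function $u$ is bounded, because every countable subset of $\omega_1$ is bounded. So $x\in C$.

For finite $J\subset H$ and $\xi$ beyond all its indices, $C_J$ contains the ray through $e_\xi$, on which $h_\xi$ is unbounded. By Lemma 4.1, program (5) is strongly regular and not finitely bounded.

**Example 4.4.** Let $X$ be the separable Fréchet space of rapidly decreasing sequences, and let $C$ be its positive cone. Taking complements in the definition of $\mathfrak p$ gives a family $\mathcal B$ of $\mathfrak p$ subsets of $\mathbf N$ with two properties. No finite union of members is cofinite, and every infinite set has infinite intersection with some member.

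Let $H$ consist of the unit sequences and the sequences $(n^k1_B(n))_n$, for $B\in\mathcal B$ and $k\in\mathbf N$. It is admissible, and $C\subset K(H)$. If $x\ge0$ is not rapidly decreasing, then $n^kx_n\ge1$ on an infinite set, for some $k$. Hence $\sum_{n\in B}n^kx_n=\infty$ for some $B\in\mathcal B$. So $K(H)=C$.

Take $H_0=\{e_n:n\in\mathbf N\}$. By Lemmas 4.1(i) and 4.2, program (5) is strongly regular. The sets $C_m=\{x\in C:\sup_nx_n\le m\}$ show that it is $\sigma$-bounded.

Given a level set, there are infinitely many $n$ such that the objective and the finitely many functionals defining it all vanish at $e_n$. For these $n$, the level set contains a ray in the direction $e_n$, along which the constraint function $\alpha_{e_n}-x_n$ tends to $-\infty$. So (5) is not finitely bounded.

For a Banach space $X$, let $\kappa(X)$ be the least number of constraints of a regular interval program in $X$ that is not finitely bounded. Put $\kappa(X)=\infty$ if there is none. We can now state the main result.

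**Theorem 4.1.** (i) The least number of constraints of a regular, $\sigma$-bounded, convex-like program that is not finitely bounded is $\aleph_1$. Among such programs with $C$ separable metrizable and continuous constraints, it is $\mathfrak p$.

(ii) If $X$ contains an isomorphic copy of $\ell_1(\omega_1)$, then $\kappa(X)=\aleph_1$.

(iii) If $X$ is separable and nonreflexive, then $\kappa(X)=\mathfrak b$.

(iv) If $X$ is superreflexive and contains an unconditional basic sequence, then $\kappa(X)=\operatorname{non}(\mathcal M)$.

Each lower bound holds for weakly regular programs. Each is attained by a strongly regular program with continuous linear data over a closed convex cone.

**Proof.** By Proposition 2.1, the lower bounds follow from Theorems 2.1 and 3.1. Examples 4.3 and 4.4 attain the bounds in (i); the former is $\sigma$-bounded because its constraint functions are bounded on balls. Examples 4.3, 4.2, and 4.1 attain the bounds in (ii), (iii), and (iv), respectively. □

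Part (ii) covers $\ell_\infty$, $L_\infty[0,1]$, and $C[0,1]^*$. Part (iii) covers $c_0$, $\ell_1$, $L_1[0,1]$, and $C[0,1]$. Part (iv) covers all infinite-dimensional Hilbert spaces and $L_p$ spaces, $1<p<\infty$.

**Remark 4.1.** The assertion that every regular interval program in $\ell_2$ with $\aleph_1$ constraints is finitely bounded is independent of ZFC, provided ZFC is consistent. It fails under the continuum hypothesis and holds when $\operatorname{non}(\mathcal M)>\aleph_1$. In the random real model, where $\mathfrak b=\aleph_1<\operatorname{non}(\mathcal M)$ (Ref. 3), it holds for $\ell_2$ and fails for $c_0$.

**Remark 4.2.** If $T=[0,1]$ and $t\mapsto a_t$ is norm continuous, then Theorem 3.1(a) applies. Weak continuity does not suffice. The positive part $H$ of the unit ball of $\ell_2$ is admissible, and $K(H)$ is the positive cone, as in Example 4.1. In the weak topology, $H$ is compact, convex, and metrizable, so it is a continuous image of $[0,1]$ by the Hahn–Mazurkiewicz theorem. Repeated constraints do not affect the proof of Lemma 4.1.

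**Remark 4.3.** In the space of Example 4.4, let $H=H_0$ consist of the unit sequences and the sequences $(n^k)_n$, $k\in\mathbf N$. Lemmas 4.1 and 4.2 give a strongly regular program with countably many constraints that is not finitely bounded. Thus $\sigma$-boundedness cannot be dropped from Theorem 2.1, and Theorem 3.1 does not extend to Fréchet spaces.

## 5. Convex and Linear Programs

We first give a converse to Proposition 2.2 of Ref. 1.

**Theorem 5.1.** In (IP), let $X$ be reflexive, $C$ closed, and $f_0$ lower semicontinuous. Assume that the $a_t$ separate the points of $X$ and that one of the conditions (a)–(c) of Theorem 3.1 holds. Then the following are equivalent:

(i) (IP) is weakly regular;

(ii) (IP) is regular;

(iii) (IP) is strongly regular;

(iv) $V(z)=\nu(z)$ for every $z$;

(v) some level set is weakly compact.

**Proof.** (i)⇒(v). Here $X_0=\{0\}$, so Theorem 3.1 gives a bounded level set. It is closed and convex, hence weakly compact.

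(v)⇒(iii). Let $L(J,\epsilon,\gamma)$ be weakly compact, and take a feasible $\bar x$ with $f_0(\bar x)<\gamma$. Any $L(J,\epsilon',\gamma')$ is mapped into $L(J,\epsilon,\gamma)$ by a homothety with center $\bar x$ and small positive ratio. So it too is weakly compact. If a net in $\Pi$ converges to $(u,r)$, the corresponding points of $C$ eventually lie in one such set. Any weak cluster point shows that $(u,r)\in\Pi$.

(iii)⇒(iv). By Theorem 3.1 of Ref. 1, $V$ is lower semicontinuous. It is also convex and finite at $0$, so it equals its biconjugate, which is $\nu$ (Ref. 19).

Finally, (iii) implies (ii), and each of (ii) and (iv) implies (i) by Proposition 2.1. □

A *sole* of a cone $C$ is a set $B$ with $0\notin B$ and $C=\bigcup_{\lambda\ge0}\lambda B$. In the present setting, the compact sole assumed in Theorem 5.2 of Ref. 1 is necessary for regularity, once compactness is understood in the weak topology.

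**Corollary 5.1.** Under the assumptions of Theorem 5.1, let $C\ne\{0\}$ be a cone and $f_0\in X^*$. Then (IP) is regular if and only if $C$ has a weakly compact sole.

**Proof.** Suppose that (IP) is regular. Take a bounded $L(J,\epsilon,\gamma)$ and a feasible $\bar x$ with $f_0(\bar x)<\gamma$. Put $q(y)=|f_0(y)|+\sum_{t\in J}|a_t(y)|$. For small $\delta>0$, the level set contains $\bar x+\{y\in C:q(y)\le\delta\}$. Hence $\|y\|\le Mq(y)$ on $C$, for some $M$, and $\{y\in C:q(y)=1\}$ is a weakly compact sole.

Conversely, a weakly compact sole is bounded and is covered by finitely many sets $\{a_t\ne0\}$, $t\in J$. So $\|y\|\le M\sum_{t\in J}|a_t(y)|$ on $C$, for some $M$. The level sets indexed by $J$ are then bounded, and Theorem 5.1 applies. □

For instance, the positive cone of $\ell_2$ contains a weakly null sequence of unit vectors, so no inequality $\|y\|\le Mq(y)$ of this kind holds on it. An interval program over this cone, with a continuous linear objective and fewer than $\operatorname{non}(\mathcal M)$ constraints that separate points, is therefore never regular. By Example 4.1, one with $\operatorname{non}(\mathcal M)$ such constraints can be strongly regular.

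For linear programs over a whole space, the number of constraints plays no role, and one-sided constraints are allowed. Below, $\operatorname{cone}$ denotes the set of finite nonnegative combinations.

**Theorem 5.2.** Let $C=X$ be a normed space, $f_0=c\in X^*$, and $f_i=a_i-b_i$, with $a_i\in X^*$ and $b_i\in\mathbf R$. For any index set $I$, weak regularity, regularity, and strong regularity are each equivalent to the existence of a finite $J\subset I$ with

$$-a_i\in\operatorname{cone}\{c,\ a_j:j\in J\},\qquad i\in I\setminus J.\tag{7}$$

**Proof.** Assume (2), and take a feasible $\bar x$ with $c(\bar x)<\gamma$. Suppose that $z$ vanishes on $J_0$ and that every finite subsystem of $(\mathrm P_z)$ has a solution with $c(x)\le\gamma$. Then $(z,\gamma)\in\bar\Pi$, so $(\mathrm P_z)$ is consistent. Consequently, there cannot be indices $i_k$ with

$$a_{i_k}\ne0,\qquad b_{i_k}+z_{i_k}=-k\|a_{i_k}\|,\qquad k\in\mathbf N.\tag{8}$$

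Suppose that the $a_i$ span an infinite-dimensional space. Choose $a_{i_k}$ linearly independent modulo $\operatorname{span}\{c,a_j:j\in J_0\}$. There is a linear form $\xi$ on $X^*$, vanishing on this span, such that $z_i=\xi(a_i)$ satisfies (8). On any finite set of functionals, $\xi$ agrees with evaluation at some $y\in X$. The points $\bar x+y$ solve the finite subsystems with objective value $c(\bar x)$, a contradiction.

Hence $\Gamma=\operatorname{cone}\{c,a_i:i\in I\}$ is finite-dimensional. The subspace $W=\Gamma\cap(-\Gamma)$ lies in $\operatorname{cone}\{c,a_j:j\in J\}$ for some finite $J$. If $a_i\in W$ for all but finitely many $i$, enlarging $J$ gives (7).

Otherwise, choose distinct $i_k\notin J_0$ with $a_{i_k}\notin W$. Define $z_{i_k}$ by (8), and let the other coordinates of $z$ be zero. Let $F\subset I$ be finite. For each $i_k\in F$, we have $-a_{i_k}\notin\Gamma$. Farkas' lemma gives $d_k\in X$ with

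$$c(d_k)\le0,\qquad a_j(d_k)\le0,\ j\in F,\qquad a_{i_k}(d_k)<0.$$

For large $s$, the point $\bar x+s\sum_{i_k\in F}d_k$ solves the subsystem $F$ with objective value at most $\gamma$. This is again a contradiction, so (7) holds.

Conversely, assume (7). Let a net in $\Pi$ converge to $(u,r)$, with corresponding points $x^\sigma$. Each of the nets $c(x^\sigma)$ and $a_i(x^\sigma)$ is eventually bounded above. By (7), $a_i(x^\sigma)$ is eventually bounded for $i\notin J$.

Choose a basis $\{a_i:i\in J'\}$ of the finite-dimensional space $\operatorname{span}\{a_i:i\notin J\}$, with $J'\subset I\setminus J$. Along a subnet, $a_i(x^\sigma)\to v_i$ for $i\in J'$. The consistent right-hand sides of a finite linear system form a closed set, so some $x$ satisfies

$$c(x)\le r,\qquad a_j(x)\le b_j+u_j,\ j\in J,\qquad a_i(x)=v_i,\ i\in J'.$$

For every $i\notin J$, we get $a_i(x)=\lim a_i(x^\sigma)\le b_i+u_i$. Thus $\Pi$ is closed. The remaining implications follow from Proposition 2.1. □

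**Remark 5.1.** Condition (7) makes the program semi-infinite after passing to a quotient. It also makes all but finitely many constraints constant along every common direction of recession of the objective and the constraints. This is the hypothesis of Rockafellar's Helly-type theorem (Theorem 21.4, Ref. 20). For linear programs with $C=X$, regularity therefore covers no case beyond that classical hypothesis.

## 6. Conclusions

For $\sigma$-bounded convex-like programs with countably many constraints, regularity forces a finite subsystem to bound all the other constraint functions from below. So does every condition that ensures $V=\nu$ near the origin in the product topology. For the interval programs of Theorem 5.1, regularity is exactly weak compactness of a level set.

With enough constraints, the theorem of Jeyakumar and Wolkowicz does apply to programs that fail their compactness test in every topology. Theorem 4.1 gives the exact number required. For interval programs, it depends on the geometry of the space.

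We have not determined $\kappa(X)$ for all reflexive spaces. There our results give $\kappa(X)\ge\mathfrak b$, and $\kappa(X)\le\operatorname{non}(\mathcal M)$ when $X$ contains an unconditional basic sequence.
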